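# Minimal Causal Topologies without Temporal Priority, when Causes Raise Probabilities by a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppes' theory asks two things of a cause: it must precede its effect, and it must raise the effect's probability. Methods that apply the theory to social influence use timestamps to order the users and a heuristic to select the arcs. We show that a strong form of probability raising makes the order unnecessary for finding a minimal explanation of the data.

Consider a Bayesian network on $n$ observed binary variables, with in-degree at most $d$ and conditional probabilities in $[\gamma,1-\gamma]$. Suppose that every parent raises the probability of its child by at least $\Delta$ in every context, and that every node has total effect at least $\tau$ on each of its descendants. From independent samples alone, our algorithm returns a probability-raising network of in-degree at most $d$ that has no more arcs than the true network and is within total variation distance $\varepsilon$ of it. It uses $N=\gamma^{-O(d)}(n/\varepsilon\Delta\tau)^{O(1)}$ samples and $n^{O(d)}N$ time, and it does not assume faithfulness. For constant $d,\gamma,\Delta$, this is polynomial whenever every descendant is reachable by a path of length $O(\log n)$.

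We also show that the exponent must be linear in $d$ if sparse noisy parity is hard, and that the two margins cannot both be dropped unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

## 1 Introduction

A database of propagation traces records which users adopted which items. Many pairs of users behave alike in such data, but only a few of those associations are due to direct influence. Bonchi, Gullo, Mishra and Ramazzotti [5] proposed to find these few with Suppes' theory of probabilistic causation [24]. They group the traces so that each group follows one hierarchy, and they orient the arcs by that hierarchy. They then fit a Bayesian network with few arcs, the *minimal causal topology*, by hill climbing.

Their reason for preferring Suppes' theory to more general accounts of causality is computational. It is natural to ask how much of the advantage comes from *temporal priority* and how much from *probability raising*. Temporal priority clearly helps. Once the users are ordered, each can choose its at most $d$ parents separately, in $n^{O(d)}$ time. Without an order, acyclicity couples these choices, and finding a sparsest network is $\mathbf{NP}$-hard even with unlimited data [10].

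An order is often unavailable. Surveys and purchase records may say who adopted but not when. The same holds for the tumor samples to which Suppes' theory has also been applied [21].

In this paper we show that probability raising can take over the algorithmic role of time, provided that it holds in every context and by a detectable margin. We consider one causal process with no hidden variables, which is the setting of the second phase of [5].

**Challenges and contributions.** The standard way to learn without an order is to assume *faithfulness*, meaning that every conditional independence is explained by the graph. Probability raising does not imply it. The positive effect of an arc can be cancelled exactly by conditioning on a common effect. One distribution can also have many probability-raising explanations with different skeletons. We therefore cannot decide on the arcs one at a time.

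We work with sets of descendants instead. Given a user and a guess for that user's parents, we compute a *block*: the users correlated with the part of the user's behavior that the guess leaves unexplained. If the guess is right, the block is the set of descendants. Our main structural fact is that the blocks of the sources are the same in all valid explanations, even when the sources themselves differ. This lets us solve overlapping blocks separately and merge the solutions. A resampling test removes invalid guesses without letting errors accumulate along the recursion.

Our results are the following.

- We give an algorithm that learns a network with no more arcs than the true one, without timestamps or faithfulness (Theorem 3). It assumes in-degree at most $d$, probabilities in $[\gamma,1-\gamma]$, and margins $\Delta$ on direct effects and $\tau$ on total effects. For fixed $d$ and $\gamma$, its running time is polynomial in $n$, $1/\varepsilon$, $1/\Delta$ and $1/\tau$.
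- We show that the factor $n^{O(d)}$ is optimal up to the constant in the exponent (Theorem 1). This holds unconditionally for statistical-query algorithms, and for all algorithms if $d$-sparse noisy parity needs time $n^{\Omega(d)}$.
- We show that, with no lower bound on the margins, the problem is $\mathbf{NP}$-hard under randomized reductions, even for constant $d$, $\gamma$ and $\varepsilon$ (Theorem 2).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the problem and proves the lower bounds. Section 5 presents the algorithm and its analysis, and Section 6 concludes.

## 2 Related Work

The Suppes-based methods of [5, 21] first impose an order and then search by regularized likelihood. The order comes from timestamps and agony minimization [14] in the first case, and from marginal frequencies in the second. Requiring a cause to raise the probability in every context goes back to Cartwright [8]. Networks with monotone tables appear in the work of Wellman [27].

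A general network of in-degree $d$ can be learned from $\tilde O(2^dn/\varepsilon^2)$ samples [6], but the known algorithms attaining this bound take exponential time [7]. The guarantees of the PC algorithm [23] and of greedy equivalence search [9] rest on faithfulness. The sparsest-permutation estimator of Raskutti and Uhler [22] needs less, but it searches over all orders. Recent relaxations of faithfulness concern Markov blankets [17] or use interventions [19].

Other efficient methods change the assumptions or the output. Gao and Aragam [12] assume that conditional entropies reveal the order. Abbeel et al. [1] bound the out-degree as well and return a factor graph. Lodhia et al. [18] find an order in which a Gaussian model has nonnegative coefficients, with no guarantee on in-degree or number of arcs.

We use several earlier ideas. Our recursion is modeled on the treewidth algorithm of Arnborg et al. [2], which Narasimhan and Bilmes [20] applied to learning. Their subproblems are disjoint and have small boundaries, while ours overlap and may have large boundaries. Textor et al. [25] relate the sources of a DAG to its marginal independences. Bello and Honorio [3] detect descendants by interventions. Our test uses a symmetrized divergence, as in the testing of Ising models [11].

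To our knowledge, no polynomial-time algorithm was known for the class studied here, even without the requirement on the number of arcs.

## 3 Preliminaries

**Input data.** Let $V$ be a set of $n\ge2$ users. A *trace* is a vector $X\in\{0,1\}^V$, where $X_v=1$ means that $v$ adopted the item. We observe independent traces with law $P$. We are given neither timestamps nor a social graph. We write $d_{TV}$ for total variation distance.

**Networks.** A *network* is a DAG on $V$ together with a *table* $f_v:\{0,1\}^{\mathrm{pa}(v)}\to[0,1]$ for each node. It generates a trace from independent uniform variables $U_v\in[0,1]$ by the rule
$$X_v=1\iff U_v\ge 1-f_v(X_{\mathrm{pa}(v)}).$$
If all tables take values in $[\gamma,1-\gamma]$, every assignment to $r$ variables has probability at least $\gamma^r$.

We write $\mathrm{De}(v)$ for the descendants of $v$, including $v$. The *total effect* $\mathrm{eff}(v,u)$ is the mean of $X_u$ when $X_v$ is forced to 1, minus its mean when $X_v$ is forced to 0.

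A set $D$ is *closed* if it contains all children of its members. A *source* of $D$ is a member with no parent in $D$. If $D$ is closed, conditioning on $X_{V\setminus D}$ leaves a network on $D$ whose tables are restrictions of the original ones.

**Lemma 1.** *Suppose that all tables are nondecreasing and take values in $[\gamma,1-\gamma]$.*

*(a) The expectation $\mathbb E[(X_v-f_v)X_u]$ is zero if $u\notin\mathrm{De}(v)$. Otherwise it is at least $\frac\gamma2\,\mathrm{eff}(v,u)\ge0$.*

*(b) Suppose that switching a parent $p$ of $w$ from 0 to 1 always raises $f_w$ by at least $\Delta$. Then, for all $u$ and all $v\neq w$,*
$$\mathrm{Cov}(X_u,X_w)\ge\Delta\,\mathrm{Cov}(X_u,X_p),\qquad \mathrm{eff}(v,w)\ge\Delta\,\mathrm{eff}(v,p).$$

*Proof.* The trace is a nondecreasing function of the variables $U_v$ and of any forced value.

(a) Let $A=V\setminus\mathrm{De}(v)$. Conditionally on $X_A$, the expectation equals
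$$f_v(1-f_v)\big(\mathbb E[X_u\mid X_A,X_v=1]-\mathbb E[X_u\mid X_A,X_v=0]\big).$$
The difference in parentheses is zero if $u\in A$. Otherwise it is nonnegative and has mean $\mathrm{eff}(v,u)$. Also $f_v(1-f_v)\ge\gamma/2$.

(b) Write $X_w=(X_w-f_w)+(f_w-\Delta X_p)+\Delta X_p$. The first term has nonnegative covariance with $X_u$ by (a). The second term is nondecreasing in $X$. Its covariance with $X_u$ is therefore nonnegative by Harris' inequality [15], which says that nondecreasing functions of independent variables are nonnegatively correlated. This proves the first inequality.

For the second, the first term has mean zero under either forced value of $X_v$, and the mean of the second term is nondecreasing in that value. ∎

**Prediction error.** For $v\notin A$ and a function $g$ of $X_A$ with values in $[0,1]$, define
$$\mathrm{err}_P(v,A,g)=\mathbb E_P\big|P(X_v=1\mid X_A)-g\big|=\max_{|h|\le1}\mathbb E_P\big[(X_v-g)\,h(X_A)\big].$$
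The second form shows that the error cannot decrease when $A$ grows. It also shows that
$$|\mathrm{err}_P(v,A,g)-\mathrm{err}_Q(v,A,g)|\le2\,d_{TV}(P,Q).\tag{1}$$

## 4 Problem statement

Throughout, $d\ge1$, $\gamma\in(0,1/2]$ and $\Delta,\tau,\varepsilon\in(0,1]$.

**Definition 1 (Probability-raising network).** A network is a *$(d,\gamma,\Delta,\tau)$-network* if:

1. every node has at most $d$ parents;
2. every table takes values in $[\gamma,1-\gamma]$;
3. switching a parent of $v$ from 0 to 1 raises $f_v$ by at least $\Delta$, whatever the other parents do;
4. $\mathrm{eff}(v,u)\ge\tau$ whenever $u\in\mathrm{De}(v)$.

The third condition implies the fourth for some $\tau>0$. If every descendant is reachable by a path of at most $\ell$ arcs, Lemma 1(b) allows
$$\tau=\Delta^{\ell}.\tag{2}$$
Out-degrees and treewidth are unrestricted, and the tables have no parametric form. One example is the independent cascade model [16] on a DAG of bounded in-degree, with independent spontaneous adoptions and all probabilities strictly between 0 and 1.

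Such networks need not be faithful. Take a ferromagnetic Ising model on the four-cycle $1,2,3,4$. It is a probability-raising network in which $1$ is a parent of $3$, and both are parents of $2$ and of $4$. Yet $X_1$ and $X_3$ are independent given $X_2$ and $X_4$. Rotating the cycle gives an equally sparse network with another skeleton. The true DAG is thus not determined in general, so we ask for one that is at least as economical.

**Problem 1 (Untimed Minimal Causal Topology).** Given $d,\gamma,\Delta,\tau,\varepsilon$ and traces from an unknown $(d,\gamma,\Delta,\tau)$-network $G$ with law $P$, find a network with law $Q$ such that:

- (i) its in-degree is at most $d$, and its tables lie in $[\gamma,1-\gamma]$ and increase strictly in every parent;
- (ii) it has no more arcs than $G$;
- (iii) $d_{TV}(P,Q)\le\varepsilon$.

### 4.1 The exponent must grow with the in-degree

The *$d$-sparse noisy parity* problem is to distinguish the uniform law on $\{\pm1\}^m$ from the law $2^{-m}(1+\frac12\chi_T(z))$. Here $\chi_T(z)=\prod_{i\in T}z_i$, and $T$ is an unknown set of size $d$. The best known algorithms take time $m^{\Theta(d)}$ [26]. A *statistical query* of tolerance $\alpha$ returns the mean of a $[-1,1]$-valued function with error at most $\alpha$.

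**Theorem 1.** *Let $d\ge2$ and $\gamma=1/4$. There are $\Delta,\tau,\varepsilon>0$, depending only on $d$, with the following property. Any algorithm that meets requirement (iii) with probability $0.9$ yields an algorithm for $d$-sparse noisy parity on $n-1$ bits. The running time grows by at most a factor $n^{O(1)}$ times a function of $d$. If the algorithm accesses the traces only through $q$ statistical queries of tolerance $\alpha$, then $q/\alpha^2=\Omega\big(\binom{n-1}{d}\big)$.*

*Proof.* Code adoptions by $\pm1$ and let $\beta=1/(4d)$. Given a sample $z$, keep it with probability $\eta$, and otherwise replace it by a uniform vector. Draw a uniform sign $h$. Independently for each $i$, set $x_i=h$ with probability $\beta$ and $x_i=z_i$ otherwise. In the parity case, $(h,x)$ has law
$$P_T(h,x)=2^{-n}\Big(\prod_{i\in T}(1+\beta hx_i)+\theta\,\chi_T(x)\Big)\prod_{i\notin T}(1+\beta hx_i),\qquad\theta=\tfrac12\eta(1-\beta)^d.$$
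In the uniform case it has the law $P_0$ given by $\theta=0$.

Order the nodes with $T$ first, then $h$, then the rest. Each of the remaining nodes depends only on $h$ and has conditional mean $\beta h$.

Suppose first that $\theta=0$. The log-odds of $h$ given any part of $x_T$ equal $\ln\frac{1+\beta}{1-\beta}$ times the sum of that part. A node of $T$ has conditional mean $\beta\,\mathbb E[h\mid\text{earlier nodes}]$. So the tables of $T\cup\{h\}$ increase strictly in all earlier nodes and lie in $(1/4,3/4)$.

These tables depend only on $d$ and $\theta$, and they are continuous in $\theta$. Hence there are $\theta>0$ and $\Delta>0$, depending only on $d$, such that $P_0$ and every $P_T$ come from $(d,\frac14,\Delta,\Delta^2)$-networks. Here we used (2) with $\ell=2$.

We have $d_{TV}(P_T,P_0)=\theta/2$. Run the learner with $\varepsilon=\theta/8$. Its output $Q$ is within $\theta/8$ of $P_0$ in the uniform case, and at least $3\theta/8$ away in the parity case. We tell these cases apart by estimating $d_{TV}(P_0,Q)=\mathbb E_{P_0}(1-Q/P_0)_+$ from $O(\theta^{-2})$ simulated samples.

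For the last claim we use the argument of [4]. A statistical query about $(h,x)$ is a statistical query about $z$. By Parseval's identity, its mean under the uniform law is a valid answer for all but at most $\alpha^{-2}$ sets $T$. To succeed, the $q$ queries must exclude a constant fraction of all sets $T$. ∎

### 4.2 The margins cannot both be dropped

**Theorem 2.** *Let $d=25$ and $\gamma=1/5$. There is a constant $\varepsilon>0$ with the following property. Suppose that an algorithm is not given $\Delta$ or $\tau$, runs in time polynomial in $n$, and solves Problem 1 with probability $0.9$ for all $\Delta,\tau>0$. Then $\mathbf{NP}\subseteq\mathbf{BPP}$.*

*Proof.* Let $F$ be a loopless digraph with in- and out-degrees at most 2. Computing the size $\mathrm{fvs}(F)$ of a smallest feedback vertex set is $\mathbf{NP}$-hard for such digraphs [13, problem GT7].

*Construction.* Create two *ordinary* nodes $y',y''$ for each vertex $y$. For each arc $x\to y$ and each copy $x^*$ of $x$, form a triple with middle $x^*$ and ends $y',y''$. Each node lies in at most six triples. We can therefore color the triples with 16 colors so that triples of the same color are disjoint.

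Add 16 *hubs*, which are independent fair coins. When $j$ hubs equal 1, draw the ordinary nodes independently with mean $1/4+j/32$. If hub $t$ is the only hub equal to 1, then also let each end of each triple of color $t$ copy its middle, independently with probability $\beta$. Here $\beta>0$ is a small constant. Call the resulting law $P$.

Take any order with the hubs first. Given its predecessors, an ordinary node depends on exactly the following nodes:

- all hubs;
- the earlier nodes that form a middle–end pair with it;
- its twin, if the twin is earlier and the middle of some triple with these two ends comes after both.

This gives at most $16+8+1=25$ parents. For small $\beta$, the tables are nondecreasing and lie in $(1/5,4/5)$. Each parent changes the table by at least an absolute constant $c>0$ in some context.

Rank the vertices of $F$ by the positions of their later copies. The number of arcs is $M+|Y|$, where $M$ does not depend on the order and $Y$ is the set of vertices with a later in-neighbor. The set $Y$ meets every cycle. Conversely, placing a smallest feedback vertex set first and the other vertices in topological order gives $|Y|\le\mathrm{fvs}(F)$. So the least number of arcs over these orders is $M+\mathrm{fvs}(F)$.

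*Upper bound on the output.* In an optimal network, add to each table a tiny multiple of the number of active parents. The result satisfies Definition 1 for some $\Delta,\tau>0$, and its law is arbitrarily close to $P$. Hence, on samples from $P$, the algorithm returns with probability at least $0.8$ a network $Q$ that satisfies (i), has at most $M+\mathrm{fvs}(F)$ arcs, and is within $2\varepsilon$ of $P$.

*Lower bound on the output.* Fix a topological order of $Q$. By (1), each table of $Q$ has prediction error at most $4\varepsilon$ under $P$, given the predecessors of its node.

Suppose that the last hub has at least $C$ ordinary predecessors. By Chebyshev's inequality, their average and the other hubs determine its value with error probability $O(1/C)$. Its table lies in $[1/5,4/5]$, so the prediction error is at least $1/5-O(1/C)$. For a large constant $C$ and small $\varepsilon$, this is impossible.

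Now take an ordinary node that follows all hubs. Suppose that $Q$ omits one of the parents listed above. Consider the at most 50 variables that are listed parents or parents in $Q$. Two assignments to them give the same value of the table of $Q$, while the conditional probabilities under $P$ differ by at least $c$. The prediction error is then at least $c\gamma^{50}$, which is again impossible for small $\varepsilon$.

Moving the hubs to the front of the order does not change the predecessors of these nodes. So $Q$ has at least $M+\mathrm{fvs}(F)-25C$ arcs. Applying the construction to $25C+1$ disjoint copies of $F$ determines $\mathrm{fvs}(F)$. ∎

## 5 Algorithms

We now solve Problem 1 with failure probability at most $\delta$. Set
$$\lambda=\frac{\gamma\tau}4,\qquad\kappa=\frac{\varepsilon\gamma\Delta\tau}{100\,n},\qquad\zeta=\frac{\gamma\kappa^2}{5\cdot2^d\,n^2}.$$
Here $\lambda$ is the threshold for detecting descendants, $\kappa$ is the prediction error that we tolerate, and $\zeta$ is the accuracy of our estimates.

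**Families and blocks.** A *family* is a pair $\varphi=(v,K)$ with $K\subseteq V\setminus\{v\}$ and $|K|\le d$. We call $v$ its *head*. There are at most $n^{d+1}$ families. The family is *true* if $K$ is the parent set of $v$ in $G$.

Split the traces into two batches. From the first, compute the empirical frequency $g_\varphi$ of $X_v=1$ given $X_K$, clipped to $[\gamma,1-\gamma]$. Unseen contexts get the value $1/2$. From the second, compute for each user $u$ the empirical mean $\hat c_\varphi(u)$ of
$$(X_v-g_\varphi(X_K))\,X_u.$$
Until the proof of Theorem 3 we assume that these estimates are accurate:

- **(E1)** For each true family, $|g_\varphi-f_v|\le\zeta$ everywhere.
- **(E2)** Each $\hat c_\varphi(u)$ is within $\zeta$ of $\mathbb E_P[(X_v-g_\varphi)X_u]$.

The *block* of $\varphi$ is $B_\varphi=\{u:\hat c_\varphi(u)\ge\lambda\}$.

**Definition 2.** A family $\varphi=(v,K)$ is *admissible* if:

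1. switching any variable from 0 to 1 always raises $g_\varphi$ by at least $\Delta/2$;
2. $|\hat c_\varphi(u)|\le2\zeta$ for every $u\notin B_\varphi$;
3. $v\in B_\varphi$ and $K\cap B_\varphi=\emptyset$.

It is *sound* if, in addition, $\mathrm{err}_P(v,V\setminus B_\varphi,g_\varphi)\le\kappa$.

Admissibility can be read off the estimates. Soundness involves conditioning on many variables, and we will have to test it indirectly.

For a true family, Lemma 1(a) gives $\hat c_\varphi(u)\ge\gamma\tau/2-2\zeta\ge\lambda$ on $\mathrm{De}(v)$, and $|\hat c_\varphi(u)|\le2\zeta<\lambda$ elsewhere. Together with (E1), this shows that *every true family is sound and has block $\mathrm{De}(v)$*.

**Plans.** A *plan* for $S\subseteq V$ is a sequence $\sigma$ of admissible families $\varphi_i=(v_i,K_i)$, $1\le i\le m$, whose heads enumerate $S$ and which satisfy
$$K_i\cap S_i=\emptyset,\qquad B_{\varphi_i}\subseteq S_i,\qquad\text{where }S_i=\{v_i,\dots,v_m\}.$$
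Its *cost* is $\sum_i|K_i|$. It is *sound* if all its families are. We write $\sigma|_W$ for the subsequence of families with heads in $W$.

Let $P^\sigma_i$ be the law obtained by drawing $X$ from $P$ and then redrawing $X_{v_i},\dots,X_{v_m}$ in turn from the tables $g_{\varphi_i},\dots,g_{\varphi_m}$. Thus $P^\sigma_{m+1}=P$. Consecutive laws differ only in how $X_{v_i}$ is drawn, so
$$d_{TV}(P^\sigma_i,P^\sigma_{i+1})=\mathrm{err}_P(v_i,V\setminus S_i,g_{\varphi_i})\le\mathrm{err}_P(v_i,V\setminus B_{\varphi_i},g_{\varphi_i}).\tag{3}$$

An *explanation* is a sound plan $\pi$ for $V$. For example, the true families in a topological order form an explanation. Every explanation defines a network, whose law is $Q_\pi=P^\pi_1$. By (3),
$$d_{TV}(P,Q_\pi)\le n\kappa.\tag{4}$$
The terms $\pi$-closed, $\pi$-source and $\mathrm{De}_\pi$ refer to this network.

Explanations can be spliced. Let $S$ be $\pi$-closed and let $\sigma$ be a sound plan for $S$. Write $\pi[\sigma]$ for $\pi|_{V\setminus S}$ followed by $\sigma$. This is again an explanation, because no node outside $S$ has a parent in $S$, and moving $S$ to the end preserves the conditions on blocks.

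**What all explanations share.** A family $\psi=(u,K)$ *enters* a set $D$ if $K\cap D=\emptyset$ and $B_\psi\subseteq D$. The next lemma applies to $\psi$ whether or not it belongs to $\pi$.

**Lemma 2.** *Let $\pi$ be an explanation.*

*(a) If a sound family $\psi$ enters a $\pi$-closed set $D$, then $B_\psi$ is $\pi$-closed.*

*(b) If $\psi=(u,K)$ belongs to $\pi$, then $B_\psi=\mathrm{De}_\pi(u)$.*

*Proof.* (a) Write $\psi=(u,K)$, $Q=Q_\pi$ and $A=V\setminus D$. For $w\in D$ put
$$C(w)=\mathbb E_Q\,\mathrm{Cov}_Q(X_u,X_w\mid X_A)=\mathbb E_Q\big[(X_u-Q(X_u=1\mid X_A))X_w\big].$$
Since $K\subseteq A\subseteq V\setminus B_\psi$, we have $\mathrm{err}_P(u,A,g_\psi)\le\kappa$. By (1) and (4), $\mathrm{err}_Q(u,A,g_\psi)\le(2n+1)\kappa$.

So replacing $Q(X_u=1\mid X_A)$ by $g_\psi$ changes $C(w)$ by at most $(2n+1)\kappa$. Passing from $Q$ to $P$ then changes it by at most $2n\kappa$, and passing to the empirical mean by at most $\zeta$. Hence
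$$|C(w)-\hat c_\psi(w)|\le6n\kappa.\tag{5}$$

Let $p\to w$ be an arc of $\pi$ with $p\in B_\psi$. Both ends lie in $D$. Apply Lemma 1(b) to the network $Q$ conditioned on $X_A$, and average over $X_A$. This gives $C(w)\ge\frac\Delta2C(p)$. Therefore
$$\hat c_\psi(w)\ge\tfrac\Delta2(\lambda-6n\kappa)-6n\kappa\ge\tfrac18\gamma\Delta\tau-9n\kappa>2\zeta.$$
By the second condition of admissibility, $w\in B_\psi$.

(b) Let $D$ consist of $u$ and all later heads of $\pi$. This set is $\pi$-closed and $\psi$ enters it, so $B_\psi\supseteq\mathrm{De}_\pi(u)$ by (a). If $w\in D\setminus\mathrm{De}_\pi(u)$, then $C(w)=0$ by Lemma 1(a). By (5), $\hat c_\psi(w)\le6n\kappa<\lambda$, so $w\notin B_\psi$. ∎

Call a family $\psi$ *certified* if it is the first family of some sound plan for $B_\psi$.

**Lemma 3.** *Let $\pi$ be an explanation and let $D$ be $\pi$-closed. If a certified family $\psi$ enters $D$, then $B_\psi=\mathrm{De}_\pi(s)$ for some $\pi$-source $s$ of $D$.*

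*Proof.* Let $u$ be the head of $\psi$, and let $\sigma$ be a sound plan for $B_\psi$ that starts with $\psi$. By Lemma 2(a), we can form the explanation $\pi'=\pi[\sigma]$. Nodes outside $D$ keep their families, so $D$ is $\pi'$-closed. Moreover, $u$ is a $\pi'$-source of $D$, and $\mathrm{De}_{\pi'}(u)=B_\psi$.

In either explanation, the family of a source of $D$ enters $D$. By Lemma 2, the descendant set of that source is therefore closed in *both* explanations.

Choose a $\pi$-source $s$ of $D$ with $u\in\mathrm{De}_\pi(s)$. Then choose a $\pi'$-source $u'$ of $D$ with $s\in\mathrm{De}_{\pi'}(u')$. By closedness,
$$\mathrm{De}_{\pi'}(u)\subseteq\mathrm{De}_\pi(s)\subseteq\mathrm{De}_{\pi'}(u').$$
One source of $D$ cannot descend from another, so $u=u'$ and the three sets coincide. ∎

**Assembling a cheapest plan.** Algorithm 1 builds plans from a pool $\mathcal C$ of certified families. If $D$ is a single block, it tries each possible first family. Otherwise it solves the blocks separately and assigns each user to the last block that contains that user. Results are memoized within each top-level call.

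> **Algorithm 1** Assemble$(D)$
>
> **Input:** a set $D\subseteq V$; a pool $\mathcal C$
> **Output:** a plan for $D$ with families from $\mathcal C$, or *fail*
>
> 1. If $D=\emptyset$, return the empty plan.
> 2. Let $B_1,\dots,B_m$ be the distinct blocks of the families in $\mathcal C$ that enter $D$.
> 3. If $D$ is among these blocks, then for each $\psi=(u,K)\in\mathcal C$ with $B_\psi=D$, form $\psi$ followed by Assemble$(D\setminus\{u\})$. Return a cheapest result, or fail if all these calls fail.
> 4. Otherwise let $\sigma_i=$ Assemble$(B_i)$ for each $i$, and fail if any call fails.
> 5. Put $L_i=B_{i+1}\cup\dots\cup B_m$ and $W_i=B_i\setminus L_i$.
> 6. Concatenate $\sigma_1|_{W_1},\dots,\sigma_m|_{W_m}$. Return the result if it is a plan for $D$, and fail otherwise.

Every recursive call is on a smaller set. Whatever the algorithm returns is a plan for $D$ from $\mathcal C$.

**Lemma 4.** *Suppose that all families in $\mathcal C$ are certified, that $D$ is closed in some explanation, and that $D$ has a plan from $\mathcal C$. Then Algorithm 1 returns a cheapest such plan.*

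*Proof.* We use induction on $|D|$, the empty case being clear. Splice a cheapest plan for $D$ from $\mathcal C$ into the given explanation, and call the result $\pi$. Then $D$ is $\pi$-closed.

The families of the $\pi$-sources of $D$ belong to $\mathcal C$ and enter $D$. By Lemmas 2(b) and 3, we can number these sources $s_1,\dots,s_m$ so that the blocks in line 2 are exactly $B_i=\mathrm{De}_\pi(s_i)$.

If $m=1$, then $B_1=D$ and $\pi|_D$ starts with the family of $s_1$. The rest of $\pi|_D$ is a plan for the $\pi$-closed set $D\setminus\{s_1\}$. By induction, line 3 returns a plan that costs no more than $\pi|_D$.

Now let $m>1$. Each $B_i$ is a $\pi$-closed proper subset of $D$, and $\pi|_{B_i}$ is a plan for it. By induction, $\sigma_i$ is a cheapest plan for $B_i$ from $\mathcal C$. Put $\pi_i=\pi[\sigma_i]$. For $j\ne i$, the source $s_j$ lies outside $B_i$ and keeps its family in $\pi_i$. By Lemma 2(b), $B_j$ is $\pi_i$-closed. Hence
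$$L_i\text{ is closed in both }\pi\text{ and }\pi_i.\tag{6}$$

*The concatenation is a plan.* The sets $W_i$ partition $D$. Take $w\in W_i$ with its family from $\sigma_i$. The heads after $w$ in the concatenation are the later heads of $\sigma_i|_{W_i}$ together with all of $L_i$. These include every head after $w$ in $\sigma_i$, so the condition on the block holds. The node $w$ has no parent that follows it in $\sigma_i$, and by (6) it has no parent in $L_i$. So the condition on parents holds too.

*The concatenation is cheapest.* Consider $\pi|_{W_i}$ followed by $\sigma_i|_{B_i\cap L_i}$. By (6) and Lemma 2(b), the families in the first part have no parents in $L_i$ and have their blocks in $B_i$. Likewise, the families in the second part have their blocks in $B_i\cap L_i$. So this sequence is a plan for $B_i$ from $\mathcal C$.

It costs at least as much as $\sigma_i$, which gives
$$\mathrm{cost}(\sigma_i|_{W_i})\le\mathrm{cost}(\pi|_{W_i}).$$
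Summing over $i$ completes the proof. ∎

**Auditing a plan.** It remains to build a pool of certified families that includes the true ones. To *audit* a plan $\sigma$, we simulate each law $P^\sigma_i$ from the second batch. For each law we estimate the probability of every assignment to at most $d+1$ variables. We assume:

- **(E3)** All these estimates are within $\zeta$ of their true values.

If some estimate differs by more than $3\zeta$ between $P^\sigma_i$ and $P^\sigma_{i+1}$, the audit *blames* $\varphi_i$ for one such $i$. Otherwise the plan *passes*.

**Lemma 5.** *A true family is never blamed. If a plan for $B_\varphi$ starts with $\varphi$ and passes, then $\varphi$ is sound.*

*Proof.* If $\varphi_i$ is true, the right side of (3) is at most $\zeta$ by (E1). The corresponding estimates then differ by at most $3\zeta$. This holds whatever the other families in the plan are.

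Now suppose that a plan $\sigma$ for $S=B_\varphi$ starts with $\varphi=(v,K)$ and passes. Put $P'=P^\sigma_1$. For every assignment to at most $d+1$ variables, the probabilities under $P$ and $P'$ differ by at most $5n\zeta$. We have
$$\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\mathbb E_P\ln\frac P{P'}-\mathbb E_{P'}\ln\frac P{P'}.$$

The law $P$ is a product of $n$ table factors. The law $P'$ is the marginal $P(x_{V\setminus S})$ times at most $n$ table factors. So $\ln(P/P')$ equals $-\ln P(x_{V\setminus S})$ plus at most $2n$ local terms. Each local term depends on at most $d+1$ variables and is bounded in absolute value by $\ln(1/\gamma)\le1/\gamma$.

The term $-\ln P(x_{V\setminus S})$ has the same mean under both laws, because they agree outside $S$. The sum of the two divergences is therefore at most
$$2n\cdot2^{d+1}\cdot5n\zeta/\gamma=4\kappa^2.$$
Pinsker's inequality gives $d_{TV}(P,P')\le\kappa$. The distance between their marginals on $(V\setminus S)\cup\{v\}$ equals $\mathrm{err}_P(v,V\setminus B_\varphi,g_\varphi)$. Hence $\varphi$ is sound. ∎

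**The complete algorithm.** A family that is only approximately valid may pass one audit and spoil a later one. When this happens, we delete it and assemble a new plan. The tolerance therefore never has to grow.

> **Algorithm 2** Untimed-Causal-Topology
>
> **Input:** traces; parameters $d,\gamma,\Delta,\tau,\varepsilon$
> **Output:** a network on $V$
>
> 1. Compute the admissible families and their blocks. Set $\mathcal C=\emptyset$.
> 2. For each admissible $\varphi=(v,K)$, in nondecreasing order of $|B_\varphi|$:
>    - (a) Let $\sigma=$ Assemble$(B_\varphi\setminus\{v\})$. If the call fails, go to the next family.
>    - (b) Audit the plan consisting of $\varphi$ followed by $\sigma$.
>    - (c) If it passes, add $\varphi$ to $\mathcal C$ and go to the next family.
>    - (d) If $\varphi$ is blamed, go to the next family.
>    - (e) Otherwise delete the blamed family from $\mathcal C$ and return to (a).
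> 3. Return the network defined by Assemble$(V)$.

**Theorem 3.** *For every $(d,\gamma,\Delta,\tau)$-network, Algorithm 2 solves Problem 1 with probability at least $1-\delta$. It uses*
$$N=\gamma^{-O(d)}\Big(\frac n{\varepsilon\Delta\tau}\Big)^{O(1)}\log\frac2\delta$$
*traces and $n^{O(d)}N$ arithmetic operations. The implied constants are absolute.*

*Proof.* Assume (E1)–(E3) for now.

Every member of $\mathcal C$ is certified. Indeed, a family is added only after it starts a passing plan for its block. It is then sound by Lemma 5. The other families of that plan were in $\mathcal C$, so they are sound by induction. Later deletions from $\mathcal C$ do not affect soundness.

Next, every true family enters $\mathcal C$ and stays there. We use induction on the size of its block. Consider the true family with head $v$. The true families of the proper descendants of $v$ have smaller blocks, so they are already in $\mathcal C$. They form a plan for $\mathrm{De}(v)\setminus\{v\}$, which is closed in the true explanation. By Lemma 4, step (a) never fails. By Lemma 5, step (d) never applies and no true family is ever deleted. Each use of step (e) shrinks $\mathcal C$, so step (c) eventually applies.

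At the end, $\mathcal C$ contains all families of the true explanation. By Lemma 4, line 3 finds an explanation whose cost is at most the number of arcs of $G$. This is requirement (ii). Requirement (i) follows from clipping and admissibility, and (iii) follows from (4).

We now secure (E1)–(E3). Every parent context has probability at least $\gamma^d$. By the Chernoff and Hoeffding bounds, a first batch of size $O(\gamma^{-d}\zeta^{-2}\log(2^dn/\delta))$ gives (E1) with probability at least $1-\delta/2$.

Condition on the first batch, which fixes all tables $g_\varphi$. Attach $n$ independent uniform variables to each trace of the second batch, for use in redrawing. Consider all sequences of families with distinct heads and $K_i\cap S_i=\emptyset$, whether admissible or not. There are at most $(n^{d+1}+1)^n$ of them. There are at most $(2n+1)^{d+1}$ assignments to at most $d+1$ variables.

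For each fixed sequence and assignment, the estimate is a mean of independent bounded variables. The same is true of each $\hat c_\varphi(u)$. By Hoeffding's inequality and a union bound, a second batch of size $O(\zeta^{-2}(dn\log n+\log(2/\delta)))$ gives (E2) and (E3) with probability at least $1-\delta/2$. The union bound covers all sequences, so the algorithm may choose its audits adaptively. Substituting the value of $\zeta$ gives the bound on $N$.

For the running time, each family is processed once and deleted at most once. So there are $O(n^{d+1})$ audits and top-level calls to Algorithm 1. An audit takes $n^{O(d)}N$ operations. Apart from its initial argument, a top-level call visits only blocks, and blocks with their head removed. There are at most $2n^{d+1}$ such sets, and each takes $n^{O(d)}$ operations. ∎

**Consequences.** Combining Theorem 3 with (2) gives the first consequence.

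**Corollary 1.** *Fix $d$, $\gamma$, $\Delta$ and $C$. Consider networks that satisfy conditions 1–3 of Definition 1 and in which every descendant is reachable by a path of at most $C\log n$ arcs. For these networks, Problem 1 can be solved in time polynomial in $n$, $1/\varepsilon$ and $\log(2/\delta)$.*

This covers every such network whose hierarchy has $O(\log n)$ levels. The levels need not be known.

For the second consequence, consider the DAGs over which $P$ does not factorize. Let $\varepsilon_0$ be the least distance from $P$ to a law that factorizes over one of them, or 1 if there are none. There are finitely many DAGs and each defines a compact set of laws, so $\varepsilon_0>0$, although it may be very small.

**Corollary 2.** *In Theorem 3, let $\varepsilon<\varepsilon_0$. With probability at least $1-\delta$, the law $P$ factorizes exactly over the output DAG. Suppose further that every DAG over which $P$ factorizes either is Markov equivalent to $G$ or has more arcs. Then, on the same event, the output is Markov equivalent to $G$.*

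*Proof.* The first claim follows from requirement (iii), and the second then follows from (ii). ∎

The additional hypothesis is the sparsest Markov representation condition of [22], which is weaker than faithfulness.

## 6 Conclusions

We have shown that a minimal causal topology can be found without knowing who acted first, provided that in-degrees are bounded, probabilities stay away from 0 and 1, and causes raise probabilities by detectable margins. Probability raising forces all explanations to agree on the descendant sets of their sources, and this reduces the search over orders to a dynamic program. The factor $n^{O(d)}$ matches the lower bound from sparse parity, and some margin is needed unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

The result has limits. It does not cover hidden topics, latent homophily, or users who never adopt spontaneously, and we have not optimized the polynomial bounds. On a long chain $\tau$ is exponentially small, and our sample bound is then exponential. The construction in Theorem 2 makes both margins small, so it remains open whether the margin $\Delta$ alone suffices.
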